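\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\title{Uniform Newton differentiability without constraint qualifications
for programs in $L^2$ with pointwise bounds\\ and finitely many linear constraints}
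\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the metric projection onto a nonempty subset of $L^2(\mu)$, $\mu$ finite,
which is described by pointwise bounds and finitely many linear constraints.
We prove that it is Newton differentiable with respect to perturbations in $L^r(\mu)$, $r>2$.
Lagrange multipliers need not be unique and need not exist.
The property is uniform: the relative remainder exceeds a given tolerance only on a bounded
number of dyadic scales. This number depends on the constraint functionals, but not on the
base point, the pointwise bounds or the right-hand sides.
We apply this to linear-quadratic problems with a Tikhonov term whose adjoint operator maps
into $L^r(\mu)$. A damped semismooth Newton method with exact projections reduces the error
by any prescribed factor in all but a bounded number of steps.
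The bound is independent of the starting point, and it depends on the operator only through
the norm of its adjoint.
We also give a local result for nonconvex objectives under a strong second-order condition,
and we treat constraints which are imposed at every instant of time.
\end{abstract}

\noindent\textbf{MSC:} 49M15, 49J52, 49K40, 90C48

\section{Introduction}

The programs treated in this paper have the form
\begin{equation}\label{eq:problem}
\begin{aligned}
\text{Minimize}\quad & f(x),\qquad x\in L^2(\mu),\\
\text{s.t.}\quad & x_a\le x\le x_b\quad\text{$\mu$-a.e.\ on $\Omega$},\qquad
\dual{g_i}{x}\le a_i\quad\forall i=1,\dots,n,
\end{aligned}
\end{equation}
with a finite measure $\mu$ and $g_i\in L^2(\mu)$. An equation is written as two inequalities.
G.~Wachsmuth \cite{Slater} determined when such programs have Lagrange multipliers.
It suffices that some feasible point lies strictly between the bounds; compare also
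\cite{BorweinLewis}. If $\mu$ is nonatomic and $x_a<x_b$, such a Slater point is also
necessary for multipliers to exist for all objectives.

We ask what is needed to \emph{solve} \eqref{eq:problem} quickly.
The usual approach applies a semismooth Newton method to the KKT system; see \cite{BGM}
for problems of this type. It requires much more than a Slater point.
The Newton matrix is singular unless the active functionals $g_i$ remain linearly
independent after restriction to the set where the bounds are inactive.
A Slater point does not guarantee this. Even a unique multiplier need not depend Lipschitz
continuously on the data, see Example~\ref{ex:multiplier}.

We show that no constraint qualification is needed once the multipliers are eliminated.
Let $\Pi$ be the projection onto the feasible set, which we only assume to be nonempty.
Let $G(z)$ be the orthogonal projection onto the space of directions which leave all
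constraints active at $\Pi(z)$ unchanged, and put
\begin{equation}\label{eq:remainder}
R(z,u):=\Pi(z+u)-\Pi(z)-G(z+u)u .
\end{equation}
Fix $r>2$ and $\varepsilon>0$. Our main result, Theorem~\ref{thm:main}, implies that
\[
\norm{R(z,tu)}_{L^2(\mu)}\le\varepsilon t\qquad\text{for all }\norm u_{L^r(\mu)}\le1
\]
holds for all $t>0$ outside at most $N$ intervals $[2^l,2^{l+1})$, $l\in\Z$.
The number $N$ depends only on $\mu$, $g_1,\dots,g_n$, $r$ and $\varepsilon$.
In particular, $\Pi$ is Newton differentiable at every point.

The uniformity turns superlinear convergence into a global complexity statement.
In Theorem~\ref{thm:newton} we consider the objective
$\frac12\norm{x-x_d}^2+\frac12\norm{Sx-y_d}^2$, where $S^\star$ is bounded into $L^r(\mu)$.
For every $\rho\in(0,1)$, all but a bounded number of steps of a damped Newton method are
full steps which reduce the error by the factor $\rho$.
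The bound does not depend on the starting point or on $x_a,x_b,a,x_d,y_d$, and it depends on
$S$ only through that norm of $S^\star$. Thus $M$ digits are gained in $o(M)$ steps,
uniformly over all these data and over stable discretizations of $S$.
For $n=0$ the worst-case number of steps is of exact order $M/\log M$.
Throughout, $\Pi$ is assumed to be evaluated exactly; this does not involve $S$.
For $n\ge1$ our constants come from a compactness argument and are not explicit.

The proof rests on a counting argument. With each base point $z$ we associate finitely many
functions: the distances to the bounds, the slacks of the constraints, and certain
determinants formed from the $g_i$ and $z-\Pi(z)$. The determinants take the place of the
multipliers. We show that the remainder at scale $t$ is small unless one of these functions
is comparable to $t$ on a set of substantial measure. A fixed function can behave like this
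only for a bounded number of dyadic scales.

Let us compare with earlier work.
For $n=0$, Newton differentiability with a norm gap is classical \cite{HIK,Ulbrich}.
The mesh-independence theorem of \cite{HU} for bound constraints is local and relies on
strict complementarity. We are not aware of a bound like Theorem~\ref{thm:newton} even for
$n=0$.
In finite dimensions $\Pi$ is piecewise affine, and $G$ is a generalized Jacobian in the sense
of Han and Sun \cite{HanSun}; see \cite{LST} for this form of it and \cite{DFL} for recent
methods for degenerate polyhedra. This theory uses that there are only finitely many faces.
In function space, the feasible set is polyhedric \cite{Tour}, so $\Pi$ is directionally
differentiable by \cite{Mignot,Haraux}. That result says nothing about derivatives at the
perturbed point, which Newton's method uses.
Newton differentiability for obstacle problems, without coupling constraints, is proved in
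\cite{CW1,CW2}.
The globalization by a dual objective is taken from \cite{HinzeVierling,DWachsmuth}, and the
argument for the acceptance of full steps goes back to \cite{Facchinei}.
Counting scales is reminiscent of the analysis of interior point methods in \cite{VavasisYe}.

\section{Preliminaries}

\begin{assumption}[Standing assumption]
$(\Omega,\Sigma,\mu)$ is a finite measure space, and $g_1,\dots,g_n\in L^2(\mu)$, $n\ge0$,
are fixed.
\end{assumption}

We write $\dual\cdot\cdot$ and $\norm\cdot$ for the inner product and the norm of $L^2(\mu)$.
The functions vanishing outside a set $B$ form the subspace $L^2(B)$, and $P_N$ is the
orthogonal projection onto a closed subspace $N$. Subsequences are not relabeled.

\subsection{The projection and its derivative}

By \emph{data} we mean measurable functions $x_a,x_b\colon\Omega\to[-\infty,\infty]$ and a
vector $a\in\R^n$ for which the feasible set $F$ of \eqref{eq:problem} is nonempty.
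The projection $\Pi$ onto $F$ is nonexpansive and is characterized by
\begin{equation}\label{eq:vi}
\Pi(z)\in F,\qquad \dual{z-\Pi(z)}{y-\Pi(z)}\le0\quad\forall y\in F.
\end{equation}
For $x\in F$ we set
\begin{gather*}
\Omega(x):=\{x_a<x<x_b\},\qquad \cA(x):=\{i\mid\dual{g_i}x=a_i\},\\
L(x):=\{v\in L^2(\Omega(x))\mid\dual{g_i}v=0\ \ \forall i\in\cA(x)\}.
\end{gather*}
We define $G(z):=P_{L(\Pi(z))}$, and $R$ is given by \eqref{eq:remainder}. Explicitly, with
$x=\Pi(z)$ and $\chi=\chi_{\Omega(x)}$,
\begin{equation}\label{eq:G}
G(z)u=\chi\Bigl(u-\sum_{i\in\cA(x)}\beta_ig_i\Bigr),\qquad
\beta=\Gamma^+\bigl(\dual{\chi g_i}u\bigr)_{i\in\cA(x)},
\end{equation}
where $\Gamma^+$ is the pseudoinverse of the Gram matrix of the $\chi g_i$, $i\in\cA(x)$.
Note that $\norm{R(z,u)}\le2\norm u$.

\begin{lemma}\label{lem:orth}
We have $z-\Pi(z)\perp L(\Pi(z))$ for all $z\in L^2(\mu)$.
\end{lemma}
\begin{proof}
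Let $x=\Pi(z)$, and let $X$ be the space of all $v$ such that $|v|$ is bounded by a multiple
of $\min\{x-x_a,x_b-x,1\}$. It is dense in $L^2(\Omega(x))$. Hence the map
$Av:=(\dual{g_i}v)_{i\in\cA(x)}$ has the same range on both spaces, and it has a linear right
inverse $A^-$ from this range into $X$. If $v\in L(x)$ and $X\ni v_k\to v$, then
$v_k-A^-Av_k\in X\cap L(x)$ converges to $v$. For $v\in X\cap L(x)$ we have $x\pm sv\in F$ for
small $s>0$, and \eqref{eq:vi} gives $\dual{z-x}v=0$.
\end{proof}

We will use the following \emph{normalization}. Let $z\in L^2(\mu)$, $x=\Pi(z)$ and $t>0$.
The set $(F-x)/t$ belongs to the data
\[
(x_a-x)/t,\qquad (x_b-x)/t,\qquad \bigl((a_i-\dual{g_i}x)/t\bigr)_i .
\]
Its projection maps $\lambda:=(z-x)/t$ to $0$ and $\lambda+u$ to $(\Pi(z+tu)-x)/t$. Its
remainder at $(\lambda,u)$ equals $R(z,tu)/t$. In statements about all data we may therefore
assume $\Pi(z)=0$ and $t=1$.

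\subsection{Equi-integrable sets}

\begin{definition}
A set $D\subset L^2(\mu)$ is \emph{equi-integrable} if
$\sup_{u\in D}\norm{u\chi_{\{|u|>M\}}}\to0$ as $M\to\infty$.
\end{definition}

Equivalently, $D$ is bounded and $\sup_{u\in D}\norm{\chi_Eu}\to0$ as $\mu(E)\to0$.
Bounded subsets of $L^r(\mu)$, $r>2$, and relatively compact subsets of $L^2(\mu)$ are examples.
The property is preserved under sums, and under tensor products with a fixed
square-integrable function. By Egorov's theorem,
\begin{equation}\label{eq:pairing}
\dual{u_k}{y_k}\to0\quad\text{if $(u_k)$ is equi-integrable, $(y_k)$ is bounded and
$y_k\to0$ in measure.}
\end{equation}

To measure whether a number is comparable to one, we use
\[
\psi(s):=\min\{|s|,1/|s|\},\qquad\psi(0):=\psi(\pm\infty):=0 .
\]
Summing two geometric series, we get for all $s\in[-\infty,\infty]$ and $b>0$
\begin{equation}\label{eq:psi}
\sum_{l\in\Z}\psi(2^{-l}s)^b\le\frac2{1-2^{-b}},
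\qquad\text{and}\qquad
\psi(s/t)\le2\psi(2^{-l}s)\quad\text{for }t\in[2^l,2^{l+1}).
\end{equation}

\begin{lemma}\label{lem:psi}
Let $(w_k)$ be an equi-integrable sequence on some finite measure space.
If $\int_{E_k}\psi(w_k)\to0$ for measurable sets $E_k$, then $\int_{E_k}w_k^2\to0$.
\end{lemma}
\begin{proof}
For $M\ge1$ and $|s|\le M$ we have $s^2\le M^3\psi(s)$. The integral of $w_k^2$ over
$\{|w_k|>M\}$ is small for large $M$, uniformly in $k$.
\end{proof}

\section{Uniform Newton differentiability}\label{sec:main}

In this section, $D\subset L^2(\mu)$ is a fixed equi-integrable set.
Our first aim is to show that difference quotients of $\Pi$ in directions from $D$ cannot
concentrate. For this we need to cut a small piece out of a feasible direction without
violating the constraints.

\begin{lemma}\label{lem:cut}
Let $(d_k)\subset L^2(\mu)$ be bounded and let $\mu(E_k)\to0$. Along a subsequence, there are
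measurable $\theta_k\colon\Omega\to[0,1]$ such that $\theta_k=1$ on $E_k$,
$\theta_kd_k\to0$ in measure, and $\dual{g_i}{\theta_kd_k}$ lies between $0$ and
$\dual{g_i}{d_k}$ for all $i$.
\end{lemma}
\begin{proof}
We adjoin $n$ atoms of mass one to $\Omega$. On the $j$th atom, we let $d_k$ take the value
$\dual{g_j}{d_k}$ and $g_i$ the value $-\delta_{ij}$. On the enlarged space, $d_k$ is
orthogonal to all $g_i$, and it suffices to find $\theta_k$ such that $\theta_kd_k$ is as well.
So we may assume $Ad_k=0$, where $Av:=(\dual{g_i}v)_{i=1}^n$, and we need $A(\theta_kd_k)=0$.

Along a subsequence, $\min\{|d_k|,1\}$ converges weakly to some $w$. Put $B:=\{w>0\}$,
$B_k:=B\setminus E_k$ and $W:=A(L^2(B))\subset\R^n$. Then $d_k\to0$ in measure on
$\Omega\setminus B$, and therefore $\chi_{\Omega\setminus B_k}d_k\to0$ in measure.
By \eqref{eq:pairing},
\[
r_k:=A(\chi_{B_k}d_k)=-A(\chi_{\Omega\setminus B_k}d_k)\in W
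\]
tends to zero.

The set $Z_k:=\{A(\varphi\chi_{B_k}d_k)\mid|\varphi|\le1\}\subset W$ is convex and compact.
Writing $\beta\cdot g=\sum_i\beta_ig_i$, its support function satisfies
\[
\int_{B_k}|\beta\cdot g|\,|d_k|\dd\mu\ge\int_{B_k}|\beta\cdot g|\min\{|d_k|,1\}\dd\mu
\to\int_B|\beta\cdot g|\,w\dd\mu .
\]
The convergence is uniform on bounded sets of $\beta$, since these functions of $\beta$ are
uniformly Lipschitz. The limit is positive for $\beta\in W\setminus\{0\}$, because
$\beta\cdot g=0$ on $B$ means $\beta\perp W$. Hence there is $c>0$ such that $Z_k$ contains the
ball of radius $c$ in $W$ for large $k$.

Put $\varepsilon_k:=|r_k|/c$, which is at most $1/2$ for large $k$. We can choose
$|\varphi_k|\le1$ with $\varepsilon_kA(\varphi_k\chi_{B_k}d_k)=(1-\varepsilon_k)r_k$. Define
$\theta_k:=\varepsilon_k(1+\varphi_k)$ on $B_k$ and $\theta_k:=1$ elsewhere. Then
\[
A(\theta_kd_k)=-r_k+\varepsilon_kr_k+(1-\varepsilon_k)r_k=0 .
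\]
Since $0\le\theta_k\le2\varepsilon_k$ on $B_k$, the other properties hold as well.
\end{proof}

\begin{lemma}\label{lem:quotients}
The set of all quotients $(\Pi(z+tu)-\Pi(z))/t$, formed with arbitrary data,
$z\in L^2(\mu)$, $t>0$ and $u\in D$, is equi-integrable.
\end{lemma}
\begin{proof}
The set is bounded. If the claim fails, the normalization provides feasible sets $F_k$ with
projections $\Pi_k$, points $\lambda_k$ with $\Pi_k(\lambda_k)=0$, directions $u_k\in D$ and
sets $E_k$ with $\mu(E_k)\to0$, such that $d_k:=\Pi_k(\lambda_k+u_k)$ satisfies
$\inf_k\norm{\chi_{E_k}d_k}>0$.

Let $y_k:=\theta_kd_k$ with $\theta_k$ from Lemma~\ref{lem:cut}. As $0$ and $d_k$ belong to
$F_k$, so do $y_k$ and $d_k-y_k$. Now \eqref{eq:vi} yields $\dual{\lambda_k}{y_k}\le0$ and
$\dual{\lambda_k+u_k-d_k}{y_k}\ge0$. Together with \eqref{eq:pairing} we obtain
\[
\norm{\chi_{E_k}d_k}^2\le\dual{d_k}{y_k}\le\dual{u_k}{y_k}\to0,
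\]
a contradiction.
\end{proof}

The Gram matrices in \eqref{eq:G} can be arbitrarily ill-conditioned. The next lemma shows
that the ill-conditioning can be removed by discarding a set of vanishing measure.

\begin{lemma}\label{lem:gram}
Let $\cA\subset\{1,\dots,n\}$ and measurable sets $\Omega_k$ be given, and put
$L_k:=\{v\in L^2(\Omega_k)\mid\dual{g_i}v=0\ \forall i\in\cA\}$. Along a subsequence, there
are a measurable set $B$ and $\cI\subset\cA$ such that the following holds with
$B_k:=\Omega_k\cap B$ and $N_k:=L_k\cap L^2(B)$.
\begin{enumerate}
\item[(a)] $\mu(\Omega_k\setminus B)\to0$, and $\chi_{B_k}$ converges weak-$\star$ in
$L^\infty(\mu)$ to a function $\vartheta$ which is positive on $B$.
\item[(b)] The orthogonal complement of $N_k$ in $L^2(B_k)$ is spanned by $\chi_{B_k}g_i$,
$i\in\cI$. The Gram matrices $\Gamma_k$ of these functions converge to a positive definite
matrix.
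\item[(c)] If $y_k\in L^2(B_k)$ and $\dual{g_i}{y_k}\to0$ for all $i\in\cA$, then
$\dist(y_k,N_k)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta$ be the weak-$\star$ limit of a subsequence of $\chi_{\Omega_k}$, and let
$B:=\{\vartheta>0\}$. This gives (a). Choose $\cI$ such that $(\chi_Bg_i)_{i\in\cI}$ is a
basis of the span of $(\chi_Bg_i)_{i\in\cA}$. Then $N_k$ consists of the elements of
$L^2(B_k)$ which are orthogonal to $g_i$, $i\in\cI$. The matrices $\Gamma_k$ converge to
$(\int_B\vartheta g_ig_j\dd\mu)_{i,j\in\cI}$, which is positive definite. This is (b).
Finally, for large $k$ we have $\dist(y_k,N_k)^2=b_k^\top\Gamma_k^{-1}b_k$ with
$b_k=(\dual{g_i}{y_k})_{i\in\cI}$.
\end{proof}

We now introduce the determinants. For $\cI=\{i_1<\dots<i_m\}\subset\{1,\dots,n\}$ and
$v\in L^2(\mu)$, we define a function on $\Omega^{m+1}$ by
\[
\Delta_\cI[v](\omega_0,\dots,\omega_m):=
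\det\bigl(g_{i_1}(\omega_j),\dots,g_{i_m}(\omega_j),v(\omega_j)\bigr)_{j=0}^m .
\]
In particular, $\Delta_\emptyset[v]=v$. The Cauchy--Binet formula for integrals
(Andr\'eief's identity) states that
\begin{equation}\label{eq:andreief}
\int_{B^{m+1}}\Delta_\cI[v]^2\dd\mu^{m+1}
=(m+1)!\,\det\operatorname{Gram}(\chi_Bg_{i_1},\dots,\chi_Bg_{i_m},\chi_Bv).
\end{equation}
Given data and $z\in L^2(\mu)$, we put $x=\Pi(z)$ and define for $t>0$
\begin{align*}
\Psi(t):={}&\int_\Omega\psi\Bigl(\frac{x-x_a}t\Bigr)+\psi\Bigl(\frac{x_b-x}t\Bigr)\dd\mu
+\sum_{i=1}^n\psi\Bigl(\frac{a_i-\dual{g_i}x}t\Bigr)\\
&+\sum_{\cI\subset\{1,\dots,n\}}\int_{\Omega^{|\cI|+1}}
\psi\Bigl(\frac{\Delta_\cI[z-x]}t\Bigr)\dd\mu^{|\cI|+1}.
\end{align*}
This quantity is invariant under the normalization.

\begin{proposition}\label{prop:key}
For every $\varepsilon>0$ there is $\eta>0$ such that, for all data, all $z\in L^2(\mu)$ and
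all $t>0$,
\[
\Psi(t)\le\eta\quad\Longrightarrow\quad\norm{R(z,tu)}\le\varepsilon t\quad\forall u\in D.
\]
\end{proposition}
\begin{proof}
Suppose the contrary. After normalization, we have data $x_{a,k},x_{b,k},a_k$ with
projections $\Pi_k$, points $\lambda_k$ with $\Pi_k(\lambda_k)=0$, and directions $u_k\in D$,
such that the corresponding values $\Psi_k(1)$ tend to zero while the remainders have norm
greater than $\varepsilon$. Put
\[
d_k:=\Pi_k(\lambda_k+u_k),\qquad e_k:=u_k-d_k .
\]
Both sequences are equi-integrable by Lemma~\ref{lem:quotients}. We may assume that
$\cA(d_k)=\cA$ does not depend on $k$, and we apply Lemma~\ref{lem:gram} with
$\Omega_k:=\Omega(d_k)$. Then $L_k=L(d_k)$, and the $k$th remainder equals
\[
d_k-P_{L_k}u_k=(d_k-P_{L_k}d_k)-P_{L_k}e_k .
\]
We show that both terms tend to zero, which is a contradiction.

\emph{Step 1: $\dist(d_k,L_k)\to0$.}
Outside $\Omega_k$, the function $d_k$ coincides with $x_{a,k}$ or with $x_{b,k}$. Hence
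$\int_{\Omega\setminus\Omega_k}\psi(d_k)\dd\mu\le\Psi_k(1)$, and Lemma~\ref{lem:psi} gives
$\chi_{\Omega\setminus\Omega_k}d_k\to0$ in $L^2(\mu)$. By equi-integrability and
Lemma~\ref{lem:gram}(a), also $\chi_{\Omega_k\setminus B}d_k\to0$. Thus
$d_k-\chi_{B_k}d_k\to0$.

For $i\in\cA$, the numbers $\dual{g_i}{d_k}=a_{k,i}$ are bounded and satisfy
$\psi(a_{k,i})\le\Psi_k(1)\to0$. So they tend to zero, and so do the numbers
$\dual{g_i}{\chi_{B_k}d_k}$. Lemma~\ref{lem:gram}(c) and $N_k\subset L_k$ finish this step.

\emph{Step 2: $P_{N_k}e_k\to0$.}
By Lemma~\ref{lem:orth}, the function $\lambda_k+e_k$ is orthogonal to $L_k\supset N_k$.
By Lemma~\ref{lem:gram}(b), it coincides on $B_k$ with a linear combination of the $g_i$,
$i\in\cI$. We have no control of the coefficients, but they drop out of the determinant.
With $m=|\cI|$,
\[
\Delta_\cI[e_k]=-\Delta_\cI[\lambda_k]\qquad\text{a.e.\ on }B_k^{m+1}.
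\]
Therefore, the integral of $\psi(\Delta_\cI[e_k])$ over $B_k^{m+1}$ is at most $\Psi_k(1)$.
The function $\Delta_\cI[e_k]$ is a signed sum of $(m+1)!$ tensor products of $e_k$ with the
fixed functions $g_i$. Hence these functions form an equi-integrable sequence in
$L^2(\mu^{m+1})$. From \eqref{eq:andreief} and Lemma~\ref{lem:psi} we obtain
\[
(m+1)!\,\det(\Gamma_k)\,\norm{P_{N_k}e_k}^2
=\int_{B_k^{m+1}}\Delta_\cI[e_k]^2\dd\mu^{m+1}\to0 .
\]
Here we used that $\norm{P_{N_k}e_k}$ is the distance of $\chi_{B_k}e_k$ from the span of the
$\chi_{B_k}g_i$, $i\in\cI$, and we set $\det\Gamma_k=1$ if $m=0$. Since $\det\Gamma_k$ has a
positive limit, the claim follows.

\emph{Step 3: $P_{L_k}e_k\to0$.}
Let $v_k:=P_{L_k}e_k$ and $y_k:=\chi_Bv_k\in L^2(B_k)$. The bounded sequence $v_k-y_k$ is
supported in $\Omega_k\setminus B$, so it tends to zero in measure. By \eqref{eq:pairing}, we
get $\dual{e_k}{v_k-y_k}\to0$, as well as $\dual{g_i}{y_k}\to0$ for $i\in\cA$.
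Lemma~\ref{lem:gram}(c) gives $\dist(y_k,N_k)\to0$. By Step~2,
\[
\norm{v_k}^2=\dual{e_k}{v_k}=\dual{e_k}{y_k}+o(1)=\dual{P_{N_k}e_k}{y_k}+o(1)\to0 .\qedhere
\]
\end{proof}

\begin{definition}
An integer $l\in\Z$ is an \emph{$\varepsilon$-bad scale} of $z\in L^2(\mu)$ if
$\norm{R(z,tu)}>\varepsilon t$ for some $t\in[2^l,2^{l+1})$ and some $u\in D$.
\end{definition}

We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $D\subset L^2(\mu)$ be equi-integrable and let $\varepsilon>0$. There is a number $N$,
depending only on $\mu$, $g_1,\dots,g_n$, $D$ and $\varepsilon$, such that for all data
$x_a,x_b,a$ with nonempty feasible set, every $z\in L^2(\mu)$ has at most $N$ $\varepsilon$-bad
scales.
\end{theorem}
\begin{proof}
Let $\eta$ be as in Proposition~\ref{prop:key}. If $l$ is $\varepsilon$-bad, then
$\Psi(t)>\eta$ for some $t\in[2^l,2^{l+1})$, and $\Psi(2^l)>\eta/2$ by \eqref{eq:psi}.
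On the other hand, \eqref{eq:psi} with $b=1$ gives
\[
\sum_{l\in\Z}\Psi(2^l)\le C:=4\bigl(2\mu(\Omega)+n+\mu(\Omega)(1+\mu(\Omega))^n\bigr).
\]
So we can take $N=2C/\eta$.
\end{proof}

A finite set of scales is bounded from below. This yields Newton differentiability.

\begin{corollary}\label{cor:newtondiff}
For all data, every $z\in L^2(\mu)$ and every equi-integrable set $D$, we have
$\sup_{u\in D}\norm{R(z,tu)}=o(t)$ as $t\searrow0$. In particular,
\[
\norm{\Pi(z+u)-\Pi(z)-G(z+u)u}=o(\norm u_{L^r(\mu)})
\qquad\text{as }\norm u_{L^r(\mu)}\to0
\]
for every $r>2$.
\end{corollary}

Without coupling constraints, the dependence on $\varepsilon$ is polynomial.

\begin{lemma}\label{lem:explicit}
Let $n=0$, and let $D$ be bounded in $L^r(\mu)$ with $2<r<\infty$. Then one can take
$N=C\varepsilon^{-s}$, with constants $C$ and $s$ depending only on $\mu$, $r$ and $D$.
\end{lemma}
\begin{proof}
Here $\Pi$ is the pointwise truncation to $[x_a,x_b]$. Distinguishing whether $z+tu$ lies
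below, strictly between or above the bounds, we find
\[
|R(z,tu)|/t\le\sum_{c\in\{x_a,x_b\}}w_c\,\chi_{\{w_c\le|u|\}},\qquad w_c:=|z-c|/t .
\]
Choose $b\in(0,1]$ with $2(1+b)<r$, and define $s$ by $1/s=1/2-(1+b)/r$. Considering
$w\le1$ and $w>1$ separately, we see that $w\chi_{\{w\le|u|\}}\le(1+|u|^{1+b})\psi(w)^b$.
H\"older's inequality gives
$(\norm{R(z,tu)}/t)^s\le C\sum_c\int_\Omega\psi(w_c)^{bs}\dd\mu$.
Summing over the bad scales and using \eqref{eq:psi} proves the claim.
\end{proof}

\section{Newton's method}

\subsection{Linear-quadratic problems}

Let $Y$ be a Hilbert space, let $S\colon L^2(\mu)\to Y$ be bounded and linear, and let
$x_d\in L^2(\mu)$, $y_d\in Y$. We study
\begin{equation}\label{eq:lq}
\text{Minimize}\quad\tfrac12\norm{x-x_d}^2+\tfrac12\norm{Sx-y_d}_Y^2\quad\text{s.t.}\quad x\in F .
\end{equation}
A positive Tikhonov parameter can be absorbed into $S$ and $y_d$. The convex function
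$\varphi(z):=\dual z{\Pi(z)}-\frac12\norm{\Pi(z)}^2$ has the gradient $\Pi$. For $p\in Y$ we set
$z(p):=x_d-S^\star p$ and
\[
\Phi(p):=\tfrac12\norm p_Y^2+\dual p{y_d}_Y+\varphi(z(p)),\qquad
M(p):=I+S\,G(z(p))\,S^\star .
\]
The function $\Phi$ is strongly convex with $\nabla\Phi(p)=p+y_d-S\Pi(z(p))$. If $\bar p$ is
its minimizer, then $\bar x:=\Pi(z(\bar p))$ satisfies
$\bar x=\Pi(x_d-S^\star(S\bar x-y_d))$, so it solves \eqref{eq:lq}.

Fix $\sigma\in(0,1/2)$ and $p_0\in Y$. The damped Newton method is
\begin{equation}\label{eq:method}
s_k:=-M(p_k)^{-1}\nabla\Phi(p_k),\qquad p_{k+1}:=p_k+\tau_ks_k,
\end{equation}
where $\tau_k$ is the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:armijo}
\Phi(p_k+\tau s_k)\le\Phi(p_k)+\sigma\tau\dual{\nabla\Phi(p_k)}{s_k}_Y .
\end{equation}
The points $x_k:=\Pi(z(p_k))$ are feasible, and $\norm{x_k-\bar x}\le\norm S\norm{p_k-\bar p}_Y$.

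\begin{theorem}\label{thm:newton}
Let $D\subset L^2(\mu)$ be equi-integrable and let $\rho\in(0,1)$. There are constants
$N_\rho$ and $C_\rho$, depending only on $\mu$, $g_1,\dots,g_n$, $D$, $\sigma$ and $\rho$, with
the following property. Let $S^\star$ map the unit ball of $Y$ into $D$. Then, for all data
with nonempty feasible set and all $x_d$, $y_d$, $p_0$, the iteration \eqref{eq:method}
satisfies
\[
\tau_k=1\qquad\text{and}\qquad\norm{p_{k+1}-\bar p}_Y\le\rho\,\norm{p_k-\bar p}_Y
\]
for all but at most $N_\rho$ indices $k$. Moreover,
$\norm{p_k-\bar p}_Y\le C_\rho\,\rho^k\,\norm{p_0-\bar p}_Y$ for all $k$.
\end{theorem}
\begin{proof}
We omit the index $Y$. Put $\kappa:=\max\{1,\sup_{u\in D}\norm u\}$, $\Lambda:=1+\kappa^2$ and
$t_k:=\norm{p_k-\bar p}$. Then $\norm S\le\kappa$ and $I\le M(p)\le\Lambda I$. The function
$\Phi$ is $1$-strongly convex with a $\Lambda$-Lipschitz gradient. If $t_k=0$, the iteration is
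stationary from then on, so we consider only indices with $t_k>0$.

\emph{Step 1: each scale is visited a bounded number of times.}
We have $-\dual{\nabla\Phi(p_k)}{s_k}\ge\norm{s_k}^2$. Hence \eqref{eq:armijo} holds for all
$\tau\le1/\Lambda$, and $\tau_k\ge1/(2\Lambda)$. Further,
\[
-\dual{\nabla\Phi(p_k)}{s_k}\ge\norm{\nabla\Phi(p_k)}^2/\Lambda\ge2(\Phi(p_k)-\Phi(\bar p))/\Lambda .
\]
So every step multiplies $\Phi(p_k)-\Phi(\bar p)$ by at most $1-\sigma/\Lambda^2$. Since this
gap lies between $t_k^2/2$ and $\Lambda t_k^2/2$, we obtain
\begin{equation}\label{eq:linear}
t_{k+j}\le\sqrt\Lambda\,(1-\sigma/\Lambda^2)^{j/2}\,t_k\qquad\forall j,k\ge0 .
\end{equation}
Thus there is $J=J(\Lambda,\sigma)$ such that each interval $[2^l,2^{l+1})$ contains $t_k$ for
at most $J$ indices $k$.

\emph{Step 2: the Newton step at a good scale.}
Define $\varepsilon$ by $\kappa\varepsilon=\min\{\rho,(1-2\sigma)/(3\Lambda)\}$. Suppose that
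$t=t_k$ does not belong to an $\varepsilon$-bad scale of $\bar z:=z(\bar p)$. We drop the index
$k$ and write $q:=p-\bar p$, $w:=-S^\star q$, $z:=\bar z+w$ and $R:=R(\bar z,w)$. Since
$w/t\in D$, we have $\norm R\le\varepsilon t$. From $\nabla\Phi(\bar p)=0$ we get
$\nabla\Phi(p)-M(p)q=-SR$. Consequently,
\begin{equation}\label{eq:contraction}
\norm{q+s}=\norm{M(p)^{-1}SR}\le\kappa\varepsilon t\le\rho t .
\end{equation}

\emph{Step 3: the full step is accepted.}
Put $x:=\Pi(z)$, $\lambda:=z-x$ and $\bar\lambda:=\bar z-\bar x$. The definitions of $\Phi$ and
$\varphi$ give
\[
\Phi(p)-\Phi(\bar p)-\tfrac12\dual{\nabla\Phi(p)}q
=\varphi(z)-\varphi(\bar z)-\tfrac12\dual{x+\bar x}{z-\bar z}
=\tfrac12\dual{\lambda+\bar\lambda}{x-\bar x}.
\]
By \eqref{eq:vi}, we have $\dual\lambda{x-\bar x}\ge0\ge\dual{\bar\lambda}{x-\bar x}$.
Moreover, $x-\bar x=G(z)w+R$ and $\lambda-\bar\lambda=(I-G(z))w-R$, and $G(z)$ is an
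orthogonal projection. Hence
\[
|\dual{\lambda+\bar\lambda}{x-\bar x}|\le\dual{\lambda-\bar\lambda}{x-\bar x}
=\dual R{(I-2G(z))w}-\norm R^2\le\kappa\varepsilon t^2 .
\]
We combine this with \eqref{eq:contraction} and with the estimates
$\Phi(p+s)-\Phi(\bar p)\le\frac\Lambda2\norm{q+s}^2$, $\norm{\nabla\Phi(p)}\le\Lambda t$ and
$\dual{\nabla\Phi(p)}q\ge t^2$. This yields
\begin{align*}
\Phi(p+s)-\Phi(p)-\sigma\dual{\nabla\Phi(p)}s
&\le-(\tfrac12-\sigma)\dual{\nabla\Phi(p)}q
+\bigl(\tfrac\Lambda2\kappa^2\varepsilon^2+\tfrac12\kappa\varepsilon+\sigma\Lambda\kappa\varepsilon\bigr)t^2\\
&\le\bigl(-\tfrac12+\sigma+\tfrac32\Lambda\kappa\varepsilon\bigr)t^2\le0 .
\end{align*}
So $\tau_k=1$ and $t_{k+1}\le\rho t_k$.

By Theorem~\ref{thm:main} and Step~1, at most $N_\rho:=JN$ indices are not covered by Steps~2
and~3. For those, \eqref{eq:linear} gives $t_{k+1}\le\sqrt\Lambda\,t_k$. We can therefore take
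$C_\rho:=(\sqrt\Lambda/\rho)^{N_\rho}$.
\end{proof}

Since $\rho$ is arbitrary, every run converges Q-superlinearly. Moreover, the number of steps
needed to reduce the initial error by $10^{-M}$ is $o(M)$, uniformly over all problems in the
theorem. In the situation of Lemma~\ref{lem:explicit} we have $N_\rho\le C\rho^{-s}$. The
choice $\rho=k^{-1/(2s)}$ then gives
\begin{equation}\label{eq:rate}
\norm{p_k-\bar p}_Y\le k^{-ck}\,\norm{p_0-\bar p}_Y\qquad\forall k\ge k_0
\end{equation}
with uniform constants $c>0$ and $k_0$. In that case $O(M/\log M)$ steps suffice.

\begin{remark}[Mesh independence]
The constants are the same for all operators $S_h$ whose adjoints are uniformly bounded from
$Y$ into $L^r(\mu)$, $r>2$. For conforming Galerkin approximations of Poisson's equation on a
bounded domain, this follows from the energy estimate and the Sobolev embedding. Hence the
theorem covers the variational discretization of \cite{Hinze}.
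It also covers piecewise constant controls if $x_a$, $x_b$, $x_d$ and the fixed functions $g_i$
are constant on the cells: compose $S_h$ with the averaging over the cells.
It does not cover perturbations of the $g_i$, see Example~\ref{ex:g}.
\end{remark}

\subsection{Nonconvex objectives}

Let $f(x)=\frac12\norm x^2+j(x)$, and let $\bar x$ be stationary for \eqref{eq:problem}, that
is, $\bar x=\Pi(-\nabla j(\bar x))$. Newton's method for this equation reads
\begin{equation}\label{eq:local}
\bigl(I+G(z_k)\nabla^2j(x_k)\bigr)(x_{k+1}-x_k)=\Pi(z_k)-x_k,\qquad z_k:=-\nabla j(x_k).
\end{equation}
We need a second-order condition which does not refer to multipliers. To state it, we write
$L_{B,\cA}:=\{v\in L^2(B)\mid\dual{g_i}v=0\ \forall i\in\cA\}$.

\begin{theorem}\label{thm:local}
Let $j$ be twice continuously Fr\'echet differentiable near the stationary point $\bar x$, and
let $\nabla^2j(\bar x)$ be compact. Suppose that $\dual{\nabla^2f(\bar x)v}v>0$ for all
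$v\in L_{B,\cA}\setminus\{0\}$ whenever
\[
B\supset\Omega(\bar x),\qquad\cA\subset\cA(\bar x),\qquad\nabla f(\bar x)\perp L_{B,\cA}.
\]
Then, for $x_0$ close to $\bar x$, the iteration \eqref{eq:local} is well defined and converges
Q-superlinearly to $\bar x$.
\end{theorem}

For $n=0$, this is the usual strong second-order condition on the functions supported in
$\{\nabla f(\bar x)=0\}$.

\begin{proof}
We first show that $\nabla^2f(x)$ is uniformly coercive on $L(\Pi(-\nabla j(x)))$ for $x$ near
$\bar x$. Otherwise there are $\xi_k\to\bar x$, $y_k:=\Pi(-\nabla j(\xi_k))$ and unit vectors
$v_k\in L(y_k)$ with $\limsup_k\dual{\nabla^2f(\xi_k)v_k}{v_k}\le0$. We may assume
$v_k\rightharpoonup v$ and $\cA(y_k)=\cA$. By compactness,
$1+\dual{\nabla^2j(\bar x)v}v\le0$. Hence $v\ne0$ and $\dual{\nabla^2f(\bar x)v}v\le0$.

Apply Lemma~\ref{lem:gram} with $\Omega_k=\Omega(y_k)$. From $y_k\to\bar x$ we get
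$\cA\subset\cA(\bar x)$ and $B\supset\Omega(\bar x)$, and part (a) gives $v\in L_{B,\cA}$.
The functions $-\nabla j(\xi_k)-y_k$ converge to $-\nabla f(\bar x)$. By Lemma~\ref{lem:orth}
and part (b), they coincide on $B_k$ with $\sum_{i\in\cI}\beta_{k,i}g_i$, where $(\beta_k)$ is
bounded. If $\beta$ is an accumulation point of $(\beta_k)$, then
\[
\int_B\vartheta\Bigl(\nabla f(\bar x)+\sum_{i\in\cI}\beta_ig_i\Bigr)^2\dd\mu=0 .
\]
Thus $\nabla f(\bar x)\perp L_{B,\cA}$, which contradicts the assumption.

Now let $x$ be near $\bar x$, and write $H=\nabla^2j(x)$ and $G=G(-\nabla j(x))$. The equation
$(I+GH)s=b$ is equivalent to $s=b+v$, where $v$ lies in the range of $G$ and solves
$G(I+H)v=-GHb$. So the inverses of $I+GH$ exist and are uniformly bounded. With
$w:=\nabla j(\bar x)-\nabla j(x)$, the next iterate $x^+$ satisfies
\[
(I+GH)(x^+-\bar x)=R(-\nabla j(\bar x),w)+G\bigl(w+H(x-\bar x)\bigr).
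\]
The last term is $o(\norm{x-\bar x})$. Along any sequence $x\to\bar x$, the quotients
$w/\norm{x-\bar x}$ form a relatively compact set, because $\nabla^2j(\bar x)$ is compact. By
Corollary~\ref{cor:newtondiff}, the first term is $o(\norm{x-\bar x})$ as well. Hence
$\norm{x^+-\bar x}=o(\norm{x-\bar x})$.
\end{proof}

\section{Constraints at every instant of time}

In time-dependent problems, integral constraints are often imposed for each time separately.
This gives infinitely many constraints. Our results extend to them without any uniformity
assumption in time.

Let $(T,\nu)$ be a complete measure space with $0<\nu(T)<\infty$, and let $L^2(\mu)$ be
separable. We fix measurable maps $g_i\colon T\to L^2(\mu)$, $i=1,\dots,n$. The data now consist
of measurable bounds on $T\times\Omega$ and a measurable map $a\colon T\to\R^n$. For
$\tau\in T$, they define a feasible set $F_\tau\subset L^2(\mu)$ and associated maps
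$\Pi_\tau$, $G_\tau$, $R_\tau$. We assume that
\[
\mathbf F:=\{x\in L^2(\nu\otimes\mu)\mid x(\tau)\in F_\tau\text{ for a.a.\ }\tau\in T\}
\]
is nonempty. The map $\tau\mapsto F_\tau$ has closed convex values and a measurable graph.
Hence $\tau\mapsto\Pi_\tau(z(\tau))$ is measurable for $z\in L^2(\nu\otimes\mu)$, see
\cite[Sections~8.1 and~8.2]{AF}. It minimizes the distance to $z(\tau)$ for almost all $\tau$,
so it is the projection of $z$ onto $\mathbf F$. We define
$(G(z)u)(\tau):=G_\tau(z(\tau))u(\tau)$. This is measurable by \eqref{eq:G}, and $G(z)$ is an
orthogonal projection in $L^2(\nu\otimes\mu)$.

\begin{theorem}
In this setting, Theorem~\ref{thm:main}, Corollary~\ref{cor:newtondiff} and
Theorem~\ref{thm:newton} hold for $\mathbf F$ and every equi-integrable set
$D\subset L^2(\nu\otimes\mu)$. The constants now also depend on $\nu$.
\end{theorem}
\begin{proof}
The proofs of the latter two results use only the bound on the number of bad scales and the
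fact that $G(z)$ is an orthogonal projection. So it suffices to prove this bound.

Choose $\eta>0$ such that $\int_{T'}\norm{u(\tau)}^2\dd\nu\le\varepsilon^2/8$ for all $u\in D$
whenever $\nu(T')\le3\eta$. By the theorem of de la Vall\'ee Poussin, there is an increasing
function $\Xi\ge0$ with $\Xi(s)/s^2\to\infty$ as $s\to\infty$ and
$\int\Xi(|u|)\dd(\nu\otimes\mu)\le1$ for all $u\in D$. The set
\[
D':=\Bigl\{v\in L^2(\mu)\Bigm|\int_\Omega\Xi(|v|)\dd\mu\le1/\eta\Bigr\}
\]
is equi-integrable, and $\nu(\{\tau\mid u(\tau)\notin D'\})\le\eta$ for all $u\in D$.

Put $\varepsilon':=\varepsilon/\sqrt{2\nu(T)}$, and let $N(\tau)$ be the number from
Theorem~\ref{thm:main} for $g_1(\tau),\dots,g_n(\tau)$, $D'$ and $\varepsilon'$. Outer measure
is continuous along increasing sequences of sets. Hence there is $N_0$ such that
$\{\tau\mid N(\tau)\le N_0\}$ has outer measure at least $\nu(T)-\eta$.

Let $l_1,\dots,l_m$ be distinct $\varepsilon$-bad scales of $z$, witnessed by $t_j$ and
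$u_j\in D$. Define
\[
T_j:=\bigl\{\tau\bigm|u_j(\tau)\in D',\ \norm{R_\tau(z(\tau),t_ju_j(\tau))}>\varepsilon't_j\bigr\}.
\]
If $\nu(T_j)\le2\eta$, then the bound $\norm{R_\tau(\cdot,v)}\le2\norm v$ would give
\[
\norm{R(z,t_ju_j)}_{L^2(\nu\otimes\mu)}^2/t_j^2\le(\varepsilon')^2\nu(T)+4\varepsilon^2/8=\varepsilon^2 .
\]
So $\nu(T_j)>2\eta$. Almost every $\tau$ belongs to at most $N(\tau)$ of the sets $T_j$.
Therefore, the measurable set $T^\ast$ of points belonging to at most $N_0$ of them has measure
at least $\nu(T)-\eta$. We conclude that
$m\eta\le\sum_j\nu(T_j\cap T^\ast)\le N_0\,\nu(T)$.
\end{proof}

\section{Counterexamples}

We write $\clip$ for the pointwise truncation to $[x_a,x_b]$. For a single equality constraint
with functional $g$, the function $\clip(z-\beta g)$ equals $\Pi(z)$ as soon as it is feasible,
and then $\beta\in\R$ is a multiplier.
The first example shows that Corollary~\ref{cor:newtondiff} does not follow from a chain rule
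through the multiplier, even in the presence of a Slater point.

\begin{example}\label{ex:multiplier}
On $\Omega=(-1,1)$ with the Lebesgue measure, consider $0\le x\le1$ and $\int x=1$. The
constant $1/2$ is a Slater point. Let $z(\omega):=\chi_{(-1,0)}(\omega)-\omega$. Then
$\int\clip(z-\beta)=1-\beta|\beta|/2$ for $|\beta|\le1$. So $\beta=0$ is the only multiplier,
and the inactive set of $\Pi(z)$ is a null set. For $\delta\in(0,1)$ and
$u_\delta:=2\delta\chi_{(0,\delta)}$, the unique multiplier at $z+u_\delta$ is $\beta=\delta$.
However, $\norm{u_\delta}_{L^r}=2\delta^{1+1/r}=o(\delta)$ for every $r<\infty$.
\end{example}

The second example shows that the uniform rate \eqref{eq:rate} is optimal up to the constant
$c$. In particular, Theorem~\ref{thm:newton} cannot be improved to a uniform order of
convergence greater than one.

\begin{example}
Let $\Omega=(0,1)$, $n=0$, $x_a=0$, $x_b=\infty$, $Y=\R$, $Sx=\int x$ and $y_d=0$. Fix $m\ge1$,
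put $c_l:=(4m)^{-l}$, and let $x_d=-c_l$ on $((l-1)/m,l/m)$ for $l=1,\dots,m$. Then $\bar p=0$,
and in the variable $q=-p$ we have
\[
-\nabla\Phi(-q)=q+\frac1m\sum_{l=1}^m\max\{q-c_l,0\}.
\]
Let $q\in(c_l,c_{l-1}]$ with $1\le l\le m$. The full Newton step leads to
\[
q^+=\frac{c_l+\dots+c_m}{2m-l+1}\in(c_{l+1},c_l].
\]
The right-hand side of the formula for $-\nabla\Phi(-q)$ is convex in $q$, so it lies above its
tangents. Hence the step achieves at least half of the decrease predicted by the gradient, and
it is accepted. Starting from $p_0=-1$, we obtain $|p_m|>(4m)^{-(m+1)}$.
\end{example}

The third example shows that the number $N$ in Theorem~\ref{thm:main} must depend on the
functionals and not only on their number.

\begin{example}\label{ex:g}
Split $(0,1)$ into $\Omega_0:=(0,1/2)$ and intervals $\Omega_1,\dots,\Omega_m$ of length
$1/(2m)$. Put $t_l:=4^{-l}$ for $l\le m$ and $t_{m+1}:=0$. We impose no bounds on $\Omega_0$,
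the bounds $0\le x\le(t_l-t_{l+1})/4$ on $\Omega_l$ for $l\ge1$, and the equation
\[
\dual gx=0,\qquad g:=\tfrac1{2m}\chi_{\Omega_0}-\chi_{(1/2,1)} .
\]
Let $z=0$ on $\Omega_0$ and $z=-mt_l/2$ on $\Omega_l$, so that $\Pi(z)=0$. Let
$u:=\chi_{\Omega_0}$. For $1\le l\le m$, the function $\clip(z+t_lu-mt_lg)$ equals $t_l/2$ on
$\Omega_0$, the upper bound on $\Omega_j$ for $j\ge l$, and zero elsewhere. It is feasible, so
it is $\Pi(z+t_lu)$. The associated subspace consists of the functions on $\Omega_0$ with mean
zero. Hence $G(z+t_lu)u=0$ and $\norm{R(z,t_lu)}\ge t_l/\sqrt8>t_l/3$. With $D=\{u\}$, the
point $z$ has at least $m$ bad scales for $\varepsilon=1/3$.
\end{example}

Finally, Corollary~\ref{cor:newtondiff} does not extend to general countable systems of linear
constraints. The closed convex hull of the points $x_k=(2^{-k},4^{-k})\in\R^2$ is described by
such a system. Each $x_k$ is a vertex, so $G(x_k)=0$ and $R(0,x_k)=x_k$.

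\begin{thebibliography}{99}\small

\bibitem{AF}
J.-P. Aubin, H. Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, 1990.

\bibitem{BorweinLewis}
J. M. Borwein, A. S. Lewis, Partially finite convex programming, Parts I and II,
\emph{Math. Program.} 57 (1992), 15--48 and 49--83.

\bibitem{BGM}
C. Buchheim, A. Gr\"utering, C. Meyer, Parabolic optimal control problems with combinatorial
switching constraints, Part II: Outer approximation algorithm, arXiv:2204.07008.

\bibitem{CW1}
C. Christof, G. Wachsmuth, Semismoothness for solution operators of obstacle-type variational
inequalities with applications in optimal control, arXiv:2112.12018.

\bibitem{CW2}
C. Christof, G. Wachsmuth, Energy space Newton differentiability for solution maps of
unilateral and bilateral obstacle problems, arXiv:2308.15289.

\bibitem{DFL}
C. Ding, F. Feng, X. Li, Semismooth Newton methods for degenerate polyhedral projection,
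arXiv:2607.12551.

\bibitem{Facchinei}
F. Facchinei, Minimization of $SC^1$ functions and the Maratos effect,
\emph{Oper. Res. Lett.} 17 (1995), 131--137.

\bibitem{HanSun}
J. Han, D. Sun, Newton and quasi-Newton methods for normal maps with polyhedral sets,
\emph{J. Optim. Theory Appl.} 94 (1997), 659--676.

\bibitem{Haraux}
A. Haraux, How to differentiate the projection on a convex set in Hilbert space. Some
applications to variational inequalities, \emph{J. Math. Soc. Japan} 29 (1977), 615--631.

\bibitem{HIK}
M. Hinterm\"uller, K. Ito, K. Kunisch, The primal-dual active set strategy as a semismooth
Newton method, \emph{SIAM J. Optim.} 13 (2002), 865--888.

\bibitem{HU}
M. Hinterm\"uller, M. Ulbrich, A mesh-independence result for semismooth Newton methods,
\emph{Math. Program.} 101 (2004), 151--184.

\bibitem{Hinze}
M. Hinze, A variational discretization concept in control constrained optimization: the
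linear-quadratic case, \emph{Comput. Optim. Appl.} 30 (2005), 45--61.

\bibitem{HinzeVierling}
M. Hinze, M. Vierling, The semi-smooth Newton method for variationally discretized control
constrained elliptic optimal control problems; implementation, convergence and globalization,
\emph{Optim. Methods Softw.} 27 (2012), 933--950.

\bibitem{LST}
X. Li, D. Sun, K.-C. Toh, On the efficient computation of a generalized Jacobian of the
projector over the Birkhoff polytope, \emph{Math. Program.} 179 (2020), 419--446.

\bibitem{Mignot}
F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques,
\emph{J. Funct. Anal.} 22 (1976), 130--185.

\bibitem{Ulbrich}M. Ulbrich, Semismooth Newton methods for operator equations in function spaces,
\emph{SIAM J. Optim.} 13 (2002), 805--841.

\bibitem{VavasisYe}
S. A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on
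the constraint matrix, \emph{Math. Program.} 74 (1996), 79--120.

\bibitem{DWachsmuth}
D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control
problems, preprint, 2025.

\bibitem{Tour}
G. Wachsmuth, A guided tour of polyhedric sets, \emph{J. Convex Anal.} 26 (2019), 153--188.

\bibitem{Slater}
G. Wachsmuth, Slater conditions without interior points for programs in Lebesgue spaces with
pointwise bounds and finitely many constraints, arXiv preprint, December 2022.

\end{thebibliography}
\end{document}
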